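# A Knuth–Bendix Theorem for Rewriting Logically Constrained Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Tools for logically constrained term rewrite systems (LCTRSs) approximate the rewriting of constrained terms by most general steps, which keep every admissible value of an extra variable. The original relation of Kop and Nishida can select among these values through equivalence transformations, and therefore joins more equations. We prove that this difference vanishes in the Knuth–Bendix criterion. For a finite terminating LCTRS, left-linear or not, three conditions are equivalent: all constrained critical pairs are joinable without case splitting; all their most general normal forms are trivial; and constrained rewriting is confluent on constrained terms and equations. For such systems, the criterion is decidable over exactly those theories in which equivalence of constrained terms is decidable. These include linear integer arithmetic, where ordinary confluence of terminating LCTRSs is undecidable. The proof interprets constrained rewriting as plain term rewriting over direct powers of the model. For finite terminating systems with convex guards, such as linear equations over the rationals, the criterion also characterizes ordinary confluence. Over linear integer arithmetic, decidability is lost if one asks about a single critical pair, or if a pair may be split into two cases.

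## 1 Introduction

Term rewriting is a simple model of computation with a rich algorithmic theory. A central result is the theorem of Knuth and Bendix [8]: a finite terminating system is confluent if and only if its critical pairs are joinable, and this can be tested by normalizing each pair in an arbitrary way.

Logically constrained term rewrite systems (LCTRSs) [9] add built-in data and guarded rules to this model. Their critical pairs carry constraints and are joined by *constrained rewriting*, which interleaves rule applications with equivalence transformations. We say that an LCTRS satisfies the *Knuth–Bendix criterion* if all its constrained critical pairs are joinable in this way. For terminating systems the criterion implies confluence [14, 19]. The rest of the classical theorem does not carry over directly. Confluence does not imply the criterion [15], and it is undecidable for terminating systems over linear integer arithmetic [16]. Moreover, a constrained term can have infinitely many inequivalent reducts, so there is no evident test for the criterion itself.

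Takahata, Schöpf, Nishida and Aoto [18] addressed the last problem by *most general* rewriting, which is finitely branching and close to what tools implement. For left-linear rules, they showed that the result of one original step is subsumed by the result of a most general step. They suggested that tools lose little power by this approximation. However, their simulation does not extend to sequences.

**Example 1.1.** The following system over the integers is terminating and confluent:

$$\mathsf c\to\mathsf a\qquad \mathsf c\to\mathsf b\qquad \mathsf a\to\mathsf f(z)\ [z\ge0]$$
$$\mathsf f(x)\to\mathsf b\ [x=0]\qquad \mathsf f(x)\to\mathsf f(y)\ [x>0\land y=x-1]$$

The original relation joins the critical pair $\mathsf a\approx\mathsf b$ via $\mathsf f(0)\approx\mathsf b$. Most general rewriting produces $\mathsf f(z)\approx\mathsf b\ [z\ge0]$ and stops, since no single rule applies to all instances.

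The system has another critical pair, $\mathsf f(z)\approx\mathsf f(z')\ [z\ge0\land z'\ge0]$, from the overlap of the third rule with itself. This pair is a non-trivial normal form for both relations. So the criterion fails whichever relation is used.

We show that this always happens. If most general normalization fails on one critical pair of a finite terminating system, then some critical pair, possibly a different one, cannot be joined with any equivalence transformations. Our results are as follows. None of them assumes left-linearity.

- For finite terminating LCTRSs, the criterion holds if and only if every most general normal form of every critical pair is trivial. It is also equivalent to confluence of constrained rewriting on terms and equations (Theorem 5.2).
- For these systems, the criterion is decidable over a model if and only if equivalence of constrained terms is (Theorem 5.5). The algorithm needs neither backtracking nor equivalence transformations.
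- For these systems, the criterion coincides with ordinary confluence precisely over the convex guard languages (Theorem 6.2). This decides confluence when guards and built-in operations are given by linear equations over the rationals.
- Completion by most general steps cannot run forever if a finite equivalent system satisfying the criterion exists for the chosen order (Theorem 7.1). It may still fail to orient an equation.
- Over linear integer arithmetic, joinability of a single critical pair is undecidable, and so is the criterion with a split into two cases. Both hold for terminating and confluent systems (Theorem 8.3).

The main idea is to rewrite many instances of a constrained term in lockstep. This is ordinary term rewriting over a direct power of the model, so Newman's lemma applies to it.

Section 2 fixes notation. Section 3 describes constrained rewrite sequences by their instances, and Section 4 introduces lockstep rewriting. The main theorem is proved in Section 5 and applied in Sections 6 and 7. Section 8 gives its limits. Section 9 discusses related work, and Section 10 concludes.

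## 2 Preliminaries

We use standard notions of term rewriting [3], including Newman's lemma and the critical pair lemma [5]. Both hold for many-sorted systems with infinitely many rules.

**Logically Constrained Rewriting.** We fix a many-sorted signature $\mathcal F=\mathcal F_{\mathsf{th}}\uplus\mathcal F_{\mathsf{te}}$ and a model $\mathcal M$ of the theory symbols $\mathcal F_{\mathsf{th}}$. The elements of $\mathcal M$ are constants in $\mathcal F_{\mathsf{th}}$, called *values*, and form the set $\mathrm{Val}$. The theory contains the Booleans with their connectives, and equality at each theory sort. We assume that $\mathcal F\setminus\mathrm{Val}$ is finite. In decision problems, values are effectively coded and $\mathcal F_{\mathsf{te}}$ is part of the input.

A *constraint* is a Boolean term built from theory symbols and variables. A *solution* of a constraint $\varphi$ is a substitution $\alpha\colon\mathrm{Var}(\varphi)\to\mathrm{Val}$ that makes $\varphi$ true.

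A *rule* $\rho\colon\ell\to r\ [\pi]$ consists of terms $\ell,r$ of the same sort and a constraint $\pi$, its *guard*. We require that $\ell$ is neither a variable nor a value, and that $\mathrm{Var}(r)\subseteq\mathrm{Var}(\ell)\cup\mathrm{Var}(\pi)$. The variables of $r$ outside $\ell$ are its *extra variables*. An LCTRS $\mathcal R$ is a set of rules that includes the *calculation rule* $f(\vec x)\to y\ [y=f(\vec x)]$ for each $f\in\mathcal F_{\mathsf{th}}\setminus\mathrm{Val}$.

A *label* is a pair $\lambda=(\rho,p)$ of a rule of $\mathcal R$ and a position. We write $u\to_\lambda v$ if $u|_p=\ell\sigma$ and $v=u[r\sigma]_p$ for some $\sigma$ whose restriction to $\mathrm{Var}(\pi)$ solves $\pi$. For a word $w$ of labels, $\to_w$ is the corresponding composition. Termination and *ordinary confluence* of $\mathcal R$ refer to this relation on terms.

**Constrained Terms.** A *constrained term* is a pair $S=s\ [\varphi]$. Its *logical variables* are those of $\varphi$, and its set of *instances* is

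$$\mathrm{Inst}(S)=\{s\alpha\mid\alpha\text{ is a solution of }\varphi\}.$$

We call $S$ *satisfiable* if this set is non-empty. We leave the $\Pi$-notation and the existential quantifiers of [18] implicit. A variable can be declared logical by a conjunct $x=x$, and variables of $\varphi$ that are absent from $s$ are read existentially.

We write $S\sim T$ if $\mathrm{Inst}(S)=\mathrm{Inst}(T)$. For $\lambda=(\ell\to r\ [\pi],p)$, a *base step*

$$s\ [\varphi]\to_\lambda s[r\gamma]_p\ [\varphi]$$

requires that $\varphi$ is satisfiable, $s|_p=\ell\gamma$, $\gamma$ maps $\mathrm{Var}(\pi)$ into $\mathrm{Val}\cup\mathrm{Var}(\varphi)$, and $\varphi\Rightarrow\pi\gamma$ is valid. *Constrained rewriting* is the relation $\overset\sim\to_\lambda\;=\;\sim\cdot\to_\lambda\cdot\sim$. We extend it to words of labels, taking $\sim$ for the empty word, and write $\overset\sim\to{}^*$ for the union over all words.

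Our equivalence is the one of [16]. The equivalence $\sim'$ of [9, 18] instead compares the sets of all substitution instances of members of $\mathrm{Inst}(S)$ and $\mathrm{Inst}(T)$. The next lemma is proved in the appendix; compare [17].

**Lemma 2.1.** *For satisfiable $S$ and $T$, we have $S\sim'T$ if and only if $S\sim T\delta$ for some renaming $\delta$.*

Renamings preserve $\sim$ and base steps. Hence using $\sim'$ changes the result of a rewrite sequence only by a renaming.

**Constrained Critical Pairs.** A *constrained equation* $s\approx t\ [\varphi]$ is a constrained term whose root is a fresh symbol $\approx$ with a fresh result sort. It is *trivial* if each of its instances has identical sides. It is *joinable* (*along $w$*) if it rewrites to a trivial equation by $\overset\sim\to{}^*$ (by $\overset\sim\to_w$) [14]. By Lemma 2.1, joinability is the same for $\sim$ and $\sim'$.

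Let $\ell_1\to r_1\ [\pi_1]$ and $\ell_2\to r_2\ [\pi_2]$ be variable-disjoint variants of rules, and let $p$ be a non-variable position of $\ell_2$. Suppose that $\ell_1$ and $\ell_2|_p$ have a most general unifier $\theta$ that maps $\mathrm{Var}(\pi_1\land\pi_2)$ to variables and values, and that $(\pi_1\land\pi_2)\theta$ is satisfiable. Then

$$\ell_2\theta[r_1\theta]_p\approx r_2\theta\ \ [(\pi_1\land\pi_2)\theta]$$

is a *critical pair* with *source* $\ell_2\theta$. As in [14], we exclude the case in which $p=\varepsilon$, the two rules are variants, and they have no extra variables. Critical pairs between two calculation rules are trivial. We say that $\mathcal R$ *satisfies the criterion* if all its critical pairs are joinable.

## 3 Exact Simulation of Constrained Rewrite Sequences

In this section, $\mathcal R$ need not terminate. We first state most general steps in a form that covers arbitrary rules.

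Let $X$ be a set of variables. Terms $a,b$ are *$X$-alike* if they coincide after each value and each variable in $X$ is replaced by a placeholder of its sort. In that case $\mathrm{eq}(a,b)$ denotes the conjunction of the equations $a|_q=b|_q$ over the replaced positions $q$. For $\alpha\colon X\to\mathrm{Val}$, we have $a\alpha=b\alpha$ if and only if $a,b$ are $X$-alike and $\alpha$ makes $\mathrm{eq}(a,b)$ true. We say *alike* for $\varnothing$-alike. All instances of a constrained term are alike.

**Definition 3.1 (Most General Steps).** Let $S=s\ [\varphi]$ and $X=\mathrm{Var}(\varphi)$. Let $\lambda=(\ell\to r\ [\pi],p)$, with the rule renamed to fresh variables. For $x\in\mathrm{Var}(\ell)$, let $q_x$ be its leftmost position in $\ell$. The label $\lambda$ *fits* $S$ if:

1. $p$ and all $pq_x$ are positions of $s$, and $\gamma=\{x\mapsto s|_{pq_x}\mid x\in\mathrm{Var}(\ell)\}$ is well-sorted;
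2. $\gamma$ maps $\mathrm{Var}(\ell)\cap\mathrm{Var}(\pi)$ into $\mathrm{Val}\cup X$;
3. $\ell\gamma$ and $s|_p$ are $X$-alike.

In that case, let $\vec z$ list $\mathrm{Var}(\pi)\setminus\mathrm{Var}(\ell)$, and put

$$\chi=\mathrm{eq}(\ell\gamma,s|_p)\land\pi\gamma,\qquad S\cdot\lambda=s[r\gamma]_p\ [\varphi\land\chi].$$

We call $\exists\vec z.\,\chi$ the *redex condition* of $\lambda$. There is a *most general step* $S\rightarrowtail_\lambda S\cdot\lambda$ if $S$ is satisfiable and $\varphi\Rightarrow\exists\vec z.\,\chi$ is valid.

For a left-linear rule without values in $\ell$, condition 3 says that $\ell\gamma=s|_p$. We then obtain the step of [18], up to redundant conjuncts $a=a$.

**Lemma 3.2 (Instances of Reducts).** *Let $\alpha$ be a solution of $\varphi$. Then $s\alpha\to_\lambda v$ if and only if $\lambda$ fits $S$ and $v=s[r\gamma]_p\beta$ for a solution $\beta$ of $\varphi\land\chi$ that extends $\alpha$.*

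*Proof.* Given $\beta$, the substitution $\gamma\beta$ yields the step.

Conversely, let the step use $\sigma$, so that $s\alpha|_p=\ell\sigma$. The terms $s$ and $s\alpha$ have the same positions. Hence $\gamma$ is defined, and $x\sigma=x\gamma\alpha$ for $x\in\mathrm{Var}(\ell)$. If also $x\in\mathrm{Var}(\pi)$, then $x\gamma\alpha$ is a value, which gives condition 2. From $\ell\gamma\alpha=s|_p\alpha$ we obtain condition 3 and the truth of $\mathrm{eq}(\ell\gamma,s|_p)$ under $\alpha$. Extend $\alpha$ to $\beta$ by $\vec z\mapsto\vec z\sigma$. Then $\gamma\beta$ agrees with $\sigma$ on the variables of the rule, so $\beta$ is as required. ∎

In particular, $\mathrm{Inst}(S\cdot\lambda)$ is the set of all $\lambda$-reducts of instances of $S$.

A *thread* of a sequence $S_0\overset\sim\to_{\lambda_1}\cdots\overset\sim\to_{\lambda_n}S_n$ is a reduction $u_0\to_{\lambda_1}\cdots\to_{\lambda_n}u_n$ with $u_j\in\mathrm{Inst}(S_j)$ for all $j$.

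**Lemma 3.3 (Threads).** *Every instance of $S_j$ occurs as $u_j$ in some thread.*

*Proof.* For a base step $s\ [\varphi]\to_\lambda t\ [\varphi]$, every solution $\alpha$ of $\varphi$ gives $s\alpha\to_\lambda t\alpha$. Equivalence preserves instances. So across each step, every instance of the first term has a successor and every instance of the second has a predecessor. Extend the given instance in both directions. ∎

**Lemma 3.4 (Applicability).** *Every most general step is a $\overset\sim\to$-step. For satisfiable $S$, the following are equivalent:*

1. *$S$ admits a $\overset\sim\to_\lambda$-step.*
2. *Every instance of $S$ admits a $\lambda$-step.*
3. *$S$ admits a $\rightarrowtail_\lambda$-step.*

*Hence the two relations have the same normal forms. Both terminate if $\mathcal R$ does.*

*Proof.* If $S\rightarrowtail_\lambda S\cdot\lambda$, then every solution of $\varphi$ extends to one of $\varphi\land\chi$, and the latter identifies $s|_p$ with $\ell\gamma$. Thus

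$$S\sim s[\ell\gamma]_p\ [\varphi\land\chi]\to_\lambda S\cdot\lambda.$$

This proves the first claim and (3)⇒(1). Lemma 3.3 gives (1)⇒(2), and Lemma 3.2 gives (2)⇒(3). Following one instance along an infinite $\overset\sim\to$-sequence yields an infinite reduction of terms. ∎

The converse of Lemma 3.3 also holds. All choices made by equivalence transformations can therefore be collected at the start of a sequence.

**Theorem 3.5 (Exact Simulation).** *For satisfiable $S,T$ and a word $w$ of labels, the following are equivalent:*

1. *$S\overset\sim\to_wT$.*
2. *Every instance of $S$ has a $w$-reduct in $\mathrm{Inst}(T)$, and every instance of $T$ is a $w$-reduct of an instance of $S$.*
3. *$S\sim\cdot\to_w\cdot\sim T$, where $\to_w$ consists of base steps only.*

*Proof.* The implication (3)⇒(1) is immediate, and (1)⇒(2) is Lemma 3.3.

Assume (2), with $w=\lambda_1\cdots\lambda_n$. Put $s_0\ [\varphi_0]=S$ and $s_j\ [\varphi_j]=(s_{j-1}\ [\varphi_{j-1}])\cdot\lambda_j$, always using variables not used before. These terms are defined by Lemma 3.2, since some instance of $S$ has a $w$-reduct. By the same lemma, the $w$-reducts of $s_0\alpha$ are the terms $s_n\beta$ with $\beta$ a solution of $\varphi_n$ that extends $\alpha$.

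Write $T=t\ [\psi]$ with fresh logical variables, and let $Y=\mathrm{Var}(\varphi_n\land\psi)$. By (2), $s_n$ and $t$ are $Y$-alike. Put

$$\Phi=\varphi_n\land\psi\land\mathrm{eq}(s_n,t).$$

The first half of (2) gives $S\sim s_0\ [\Phi]$, and the second gives $s_n\ [\Phi]\sim T$.

Identify $a,b\in Y\cup\mathrm{Val}$ when $\Phi\Rightarrow a=b$ is valid. As $\Phi$ is satisfiable, each class contains at most one value. Let $\mu$ map each variable in $Y$ to a fixed representative of its class, namely the value if there is one. Then $s_j\mu\ [\Phi]\sim s_j\ [\Phi]$ for all $j$.

Consider the data $\ell,r,\pi,p,\gamma,\chi$ of the $j$-th step. Since $\Phi$ implies $\chi$, we have $s_{j-1}\mu|_p=\ell\gamma\mu$, and $\Phi\Rightarrow\pi\gamma\mu$ is valid. Moreover, $\gamma\mu$ maps $\mathrm{Var}(\pi)$ into $Y\cup\mathrm{Val}$. So $s_{j-1}\mu\ [\Phi]\to_{\lambda_j}s_j\mu\ [\Phi]$ is a base step. ∎

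**Corollary 3.6 (Joinability along a Word).** *For a satisfiable equation $E=s\approx t\ [\varphi]$, the following are equivalent:*

1. *$E$ is joinable along $w$.*
2. *Every instance of $E$ has a $w$-reduct with identical sides.*
3. *The iterated reduct $E\cdot w=s'\approx t'\ [\varphi']$ is defined, $s'$ and $t'$ are $\mathrm{Var}(\varphi')$-alike, and $\varphi\Rightarrow\exists\vec y.\,(\varphi'\land\mathrm{eq}(s',t'))$ is valid, where $\vec y$ lists $\mathrm{Var}(\varphi')\setminus\mathrm{Var}(\varphi)$.*

*Proof.* Lemma 3.3 gives (1)⇒(2), and Lemma 3.2 gives (2)⇔(3). If (3) holds, apply Theorem 3.5 to $E$ and the trivial equation $s'\approx t'\ [\varphi'\land\mathrm{eq}(s',t')]$. ∎

One validity check thus decides joinability along a given word. This does not yet decide the criterion. In Example 1.1, the term $\mathsf a$ has reductions of unbounded length, so even a terminating system can leave infinitely many words to consider.

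## 4 Lockstep Rewriting over Direct Powers

We now turn families of instances into single terms.

**Definition 4.1 (Direct Power).** Let $I$ be a non-empty set. The signature $\mathcal F^I$ is obtained from $\mathcal F$ by replacing the values of each sort by all $I$-indexed families of values of that sort. These constants form the set $\mathrm{Val}^I$, and we identify a value with its constant family. For a term or substitution $U$ over $\mathcal F^I$, we write $U_i$ for its $i$-th coordinate.

The term rewrite system $\mathcal R^I$ consists of all rules $\ell\alpha\to r\alpha$ such that $\ell\to r\ [\pi]$ is in $\mathcal R$, $\alpha\colon\mathrm{Var}(\pi)\to\mathrm{Val}^I$, and every $\alpha_i$ solves $\pi$. Its steps inherit their labels from $\mathcal R$.

The system $\mathcal R^I$ has no constraints and no extra variables. Terms over $\mathcal F^I$ correspond exactly to $I$-indexed families of alike terms. If $I$ is a singleton, then $\mathcal R^I$ has the rewrite relation of $\mathcal R$. We call $U$ a *bundle* of a constrained term $S$ if every $U_i$ is an instance of $S$.

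**Lemma 4.2 (Coordinatewise Steps).** *If $U\to_\lambda V$ in $\mathcal R^I$, then $U_i\to_\lambda V_i$ for all $i$. Conversely, if $U_i\to_\lambda v_i$ for all $i$, then $U\to_\lambda V$ for a term $V$ with $V_i=v_i$. In particular, $\mathcal R^I$ terminates if $\mathcal R$ does.*

*Proof.* The first claim follows by projection. For the second, let $\lambda=(\ell\to r\ [\pi],p)$, and let the step in coordinate $i$ use $\sigma_i$. For $x\in\mathrm{Var}(\pi)$, the terms $x\sigma_i$ are values. For any other variable $x$ of the rule, they are the coordinates of $U|_{pq_x}$. So the $\sigma_i$ are the coordinates of a substitution $\sigma$ over $\mathcal F^I$. We have $U|_p=\ell\sigma$ because this holds in each coordinate. Take $V=U[r\sigma]_p$. ∎

Consequently, any $I$-indexed family of threads of a constrained rewrite sequence is a reduction in $\mathcal R^I$.

**Example 4.3 (Example 1.1, continued).** For $I=\{1,2\}$, we have $\mathsf a\to\mathsf f(\langle0,0\rangle)\to\mathsf b$ and $\mathsf a\to\mathsf f(\langle0,1\rangle)$. The last term is a normal form, because its two coordinates need different rules. Thus $\mathcal R$ is confluent but $\mathcal R^I$ is not.

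The *generic bundle* of a satisfiable $S$ is the term $G$ with $I=\mathrm{Inst}(S)$ and $G_i=i$. Corollary 3.6 and Lemma 4.2 immediately give the following description of joinability.

**Corollary 4.4 (Generic Bundles).** *A satisfiable equation $E$ is joinable if and only if the sides of its generic bundle are joinable in $\mathcal R^{\mathrm{Inst}(E)}$.*

The next two lemmas relate critical pairs and normal forms to those of the direct powers.

**Lemma 4.5 (Critical Pairs of Direct Powers).** *If a possibly infinite LCTRS $\mathcal R$ satisfies the criterion, then every $\mathcal R^I$ is locally confluent.*

*Proof.* No left-hand side of $\mathcal R^I$ is a constant from $\mathrm{Val}^I$. By the critical pair lemma, it therefore suffices to join each peak

$$\ell_2\sigma[r_1\sigma]_p\leftarrow\ell_2\sigma\to r_2\sigma$$

of the following kind. The rules $\ell_j\to r_j\ [\pi_j]$ are variable-disjoint variants of rules of $\mathcal R$, the position $p$ is a non-variable position of $\ell_2$, and $\ell_1\sigma=\ell_2|_p\sigma$. The substitution $\sigma$ maps $\mathrm{Var}(\pi_1\land\pi_2)$ into $\mathrm{Val}^I$ and satisfies both guards in every coordinate.

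Each $\sigma_i$ unifies $\ell_1$ and $\ell_2|_p$. Let $\theta$ be an idempotent most general unifier. Then $\sigma_i=\theta\sigma_i$ for all $i$, so $\sigma=\theta\sigma$. It follows that $\theta$ maps $\mathrm{Var}(\pi_1\land\pi_2)$ to variables and values. Put $\varphi=(\pi_1\land\pi_2)\theta$, and let $\alpha$ be the restriction of $\sigma$ to $\mathrm{Var}(\varphi)$. Every $\alpha_i$ solves $\varphi$.

If $p=\varepsilon$ and the rules are variants without extra variables, then the two reducts are equal. Otherwise we obtain a critical pair $s\approx t\ [\varphi]$, the two reducts are $s\sigma$ and $t\sigma$, and $s\alpha\approx t\alpha$ is a bundle of the pair.

Take a sequence from this pair to a trivial equation. For each $i$, choose a thread that starts in $s\alpha_i\approx t\alpha_i$. Together these threads form a reduction in $\mathcal R^I$ to an equation with identical sides. So $s\alpha$ and $t\alpha$ are joinable, and hence so are $s\sigma=s\alpha\sigma$ and $t\sigma=t\alpha\sigma$. ∎

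**Lemma 4.6 (Finite Witnesses of Irreducibility).** *Let $\mathcal R$ be finite and let $N$ be a satisfiable constrained term in normal form. There is a finite set $W\subseteq\mathrm{Inst}(N)$ such that every bundle of $N$ whose coordinates include $W$ is a normal form of the corresponding direct power.*

*Proof.* Only finitely many labels have a position that occurs in $N$. For each such $\lambda$, Lemma 3.4 provides an instance of $N$ without a $\lambda$-step. Let $W$ consist of these instances and apply Lemma 4.2. ∎

## 5 Completeness of Most General Rewriting and Decidability of the Criterion

We need one further observation before the main theorem.

**Lemma 5.1.** *If $\mathcal R$ terminates, then every trivial equation rewrites by $\overset\sim\to{}^*$ to a trivial normal form.*

*Proof.* By termination, it suffices to show that a reducible trivial equation $a\approx b\ [\psi]$ rewrites in two steps to a trivial equation. It is equivalent to $a\approx a\ [\psi]$. By Lemma 3.4, $a\ [\psi]$ is reducible, say $a\ [\psi]\sim a'\ [\psi']\to a''\ [\psi']$. Then $a\approx a\ [\psi]\sim a'\approx a'\ [\psi']$. Applying the same base step on both sides gives $a''\approx a''\ [\psi']$. ∎

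**Theorem 5.2 (Knuth–Bendix Theorem for Constrained Rewriting).** *For a finite terminating LCTRS $\mathcal R$ over any model, the following are equivalent:*

1. *$\mathcal R$ satisfies the criterion.*
2. *Every critical pair rewrites to a trivial equation by most general steps.*
3. *Every normal form reached from a critical pair by most general steps is trivial.*
4. *$\mathcal R^I$ is confluent for every non-empty set $I$.*
5. *$\mathcal R^I$ is confluent for every finite non-empty set $I$.*
6. *$\overset\sim\to$ is confluent, up to $\sim$, on constrained terms and constrained equations.*

*Proof.* We show (1)⇒(4)⇒(5)⇒(6)⇒(3)⇒(2)⇒(1).

(1)⇒(4). By Lemmas 4.2 and 4.5, $\mathcal R^I$ is terminating and locally confluent. Apply Newman's lemma.

(4)⇒(5) is immediate.

(5)⇒(6). Since $\overset\sim\to$ terminates, it suffices to consider sequences $S\overset\sim\to{}^*N_1$ and $S\overset\sim\to{}^*N_2$ from a satisfiable $S$ to normal forms, and to prove $N_1\sim N_2$.

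Let $u\in\mathrm{Inst}(N_1)$. Take finite sets $W_j\subseteq\mathrm{Inst}(N_j)$ as in Lemma 4.6, and add $u$ to $W_1$. Let $I$ be the disjoint union of $W_1$ and $W_2$. For $i\in W_1$, use Lemma 3.3 to choose a thread of the first sequence that ends in $i$. Then choose a thread of the second sequence with the same first term. For $i\in W_2$, do the same with the sequences exchanged.

By Lemma 4.2, the two families of threads form reductions $U\to^*V$ and $U\to^*V'$ in $\mathcal R^I$. Here $V$ is a bundle of $N_1$ whose coordinates include $W_1$, and $V'$ is a bundle of $N_2$ whose coordinates include $W_2$. So both are normal forms. By (5), applied to each side if $S$ is an equation, $V=V'$. Hence $u\in\mathrm{Inst}(N_2)$. The opposite inclusion is symmetric.

(6)⇒(3). Let $s\approx t\ [\varphi]$ be a critical pair with source $u$, and let $N$ be a normal form reached from it by most general steps. The equation $u\approx u\ [\varphi]$ rewrites in two base steps to $s\approx t\ [\varphi]$, and hence to $N$. It also rewrites in two base steps to $t\approx t\ [\varphi]$, and hence to a trivial normal form $N'$ by Lemma 5.1. By Lemma 3.4, $N$ is a normal form of $\overset\sim\to$. So (6) gives $N\sim N'$, and $N$ is trivial.

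(3)⇒(2) holds because $\rightarrowtail$ terminates, and (2)⇒(1) holds by Lemma 3.4. ∎

The theorem is unchanged for the equivalence $\sim'$ of [18]. Indeed, (6) implies its $\sim'$-version by Lemma 2.1, and that version implies (3) by the same proof.

Once the criterion holds, most general rewriting is complete for arbitrary equations, even when compared with steps in both directions.

**Corollary 5.3 (Constrained Conversion).** *Let $\mathcal R$ be a finite terminating LCTRS that satisfies the criterion, and let $N$ be any normal form reached from an equation $E$ by most general steps. Then $E$ can be converted to a trivial equation by $\overset\sim\to$-steps in both directions if and only if $N$ is trivial.*

*Proof.* By termination and Theorem 5.2(6), convertible equations have equivalent normal forms. Lemma 5.1 gives one direction, and Lemma 3.4 gives the other. ∎

To see which assumption on the theory is needed for decidability, we use a family of small systems. Let $k\ge1$, and consider a formula

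$$\varphi\Rightarrow(\exists\vec z_1.\,\psi_1)\lor\dots\lor(\exists\vec z_k.\,\psi_k)\tag{$*$}$$

with constraints $\varphi,\psi_j$. Let $\vec x$ list its free variables, which we take to be distinct from the bound ones, and let $\iota$ be the conjunction of the equations $x=x$ for $x$ in $\vec x$. The *test system* of $(*)$ has three term symbols $\mathsf h,\mathsf g,\mathsf b$ with a fresh result sort, and the rules

$$\mathsf h(\vec x)\to\mathsf b\ [\iota\land\varphi]\qquad\mathsf h(\vec x)\to\mathsf g(\vec x)\ [\iota\land\varphi]\qquad\mathsf g(\vec x)\to\mathsf b\ [\iota\land\psi_j]\quad(1\le j\le k).$$

**Lemma 5.4 (Test Systems).** *The test system terminates. It satisfies the criterion if and only if $\varphi\Rightarrow\exists\vec z_j.\,\psi_j$ is valid for some $j$. It is confluent if $(*)$ is valid.*

*Proof.* Give $\mathsf h$ weight 3, $\mathsf g$ weight 2, all other non-value symbols weight 1, and values weight 0. Each step lowers the total weight.

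If $\varphi$ is unsatisfiable, then all critical pairs are trivial and all the implications are valid. Otherwise, up to equivalence and symmetry, the only non-trivial pair is $\mathsf g(\vec x)\approx\mathsf b\ [\iota\land\varphi]$. By Lemma 3.4, it is joinable if and only if one $\mathsf g$-rule applies to all its instances.

For the last claim, arguments have unique normal forms under calculation, and the displayed rules apply only once the arguments are values. If $(*)$ is valid, then $\mathsf b$ is the only normal form of any reducible term $\mathsf h(\vec v)$ or $\mathsf g(\vec v)$ with values $\vec v$. ∎

**Theorem 5.5 (Decidability).** *Fix a model $\mathcal M$. If one of the following problems is decidable, then so are the others:*

1. *validity of formulas $\varphi\Rightarrow\exists\vec z.\,\psi$ with constraints $\varphi,\psi$;*
2. *equivalence of constrained terms;*
3. *whether a given finite LCTRS, promised to terminate, satisfies the criterion.*

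*Proof.* Assume that (1) is decidable. Then so are satisfiability of constraints, applicability of most general steps, and triviality. For the last, a satisfiable equation $a\approx b\ [\varphi]$ is trivial if and only if $a,b$ are $\mathrm{Var}(\varphi)$-alike and $\varphi\Rightarrow\mathrm{eq}(a,b)$ is valid.

To decide (3), compute the finitely many critical pairs. Normalize each by most general steps in any order, and accept if and only if all results are trivial. This halts by Lemma 3.4. Acceptance gives condition (2) of Theorem 5.2, and rejection refutes its condition (3).

To decide (2), it suffices to treat satisfiable $s\ [\varphi]$ and $t\ [\psi]$ with fresh, disjoint logical variables $\vec x$ and $\vec y$. They are equivalent if and only if $s,t$ are $\{\vec x,\vec y\}$-alike and both $\varphi\Rightarrow\exists\vec y.\,(\psi\land\mathrm{eq}(s,t))$ and $\psi\Rightarrow\exists\vec x.\,(\varphi\land\mathrm{eq}(s,t))$ are valid.

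Conversely, (1) reduces to (3) by Lemma 5.4 with $k=1$. It reduces to (2) because the formula is valid if and only if $\mathsf g(\vec x)\ [\iota\land\varphi]\sim\mathsf g(\vec x)\ [\iota\land\varphi\land\psi]$. ∎

In particular, for finite terminating systems all conditions of Theorem 5.2 are decidable over linear integer arithmetic, linear rational arithmetic, and fixed-size bit vectors.

## 6 Ordinary Confluence for Convex Guards

In Example 4.3, two coordinates are needed to block all rules. We now determine the guard languages for which one coordinate always suffices.

**Definition 6.1 (Convex Guard Languages).** Fix a theory sort $\tau$. A *guard language* is a set $\Gamma$ of constraints over variables of sort $\tau$ that contains $\mathsf{true}$ and $x=y$, and is closed under conjunction and under replacing variables by variables or values.

An LCTRS is *over $\Gamma$* if each of its non-calculation rules $\ell\to r\ [\pi]$ satisfies the following: $\pi\in\Gamma$; all values in $\ell$ and $r$ have sort $\tau$; and $(y=f(\vec x))\in\Gamma$ for each non-value theory symbol $f$ in $\ell$ or $r$.

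The language $\Gamma$ is *convex* if, whenever $(*)$ is valid with $\varphi,\psi_1,\dots,\psi_k\in\Gamma$, some $\varphi\Rightarrow\exists\vec z_j.\,\psi_j$ is valid.

**Theorem 6.2 (Exactness of the Criterion).** *A guard language $\Gamma$ is convex if and only if the criterion is equivalent to ordinary confluence for all finite terminating LCTRSs over $\Gamma$.*

*Proof.* If $\Gamma$ is not convex, Lemma 5.4 gives a terminating confluent system over $\Gamma$ that violates the criterion.

Let $\Gamma$ be convex and let $\mathcal R$ be a finite terminating system over $\Gamma$. The criterion implies confluence by Theorem 5.2 with $I$ a singleton. Conversely, suppose that some critical pair is not joinable, and normalize it by most general steps to $N=a\approx b\ [\varphi]$. Then $N$ is not trivial.

The pair involves a non-calculation rule. So its constraint lies in $\Gamma$, the values in its sides have sort $\tau$, and each non-value theory symbol in its sides has its calculation guard in $\Gamma$. These properties are preserved by the operation $S\mapsto S\cdot\lambda$. Hence $\varphi\in\Gamma$, and each label that fits $N$ has a redex condition $\exists\vec z.\,\chi$ with $\chi\in\Gamma$.

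Consider these finitely many redex conditions, together with $\mathrm{eq}(a,b)$ if $a$ and $b$ are $\mathrm{Var}(\varphi)$-alike. As $N$ is a non-trivial normal form, $\varphi$ implies none of them. Since $\varphi$ is satisfiable and $\Gamma$ is convex, one solution $\alpha$ of $\varphi$ falsifies all of them. By Lemma 3.2, $a\alpha$ and $b\alpha$ are distinct normal forms of $\mathcal R$. By Lemma 3.3, both are reducts of one instance of the source of the pair. So $\mathcal R$ is not confluent. ∎

**Corollary 6.3.** *Over linear rational arithmetic, let $\Gamma$ consist of the conjunctions of linear equations. Ordinary confluence is decidable for finite terminating LCTRSs over $\Gamma$.*

*Proof.* Solution sets of constraints in $\Gamma$, and their projections, are empty or affine subspaces. A non-empty affine space over an infinite field is not a finite union of proper affine subspaces. So $\Gamma$ is convex, and Theorems 5.5 and 6.2 apply. ∎

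## 7 Completion by Most General Rewriting

Direct powers also transfer a classical argument about completion [4, 6]. Fix a well-founded strict order $>$ on terms. Call a rule or system *compatible* if all its rewrite steps decrease $>$. Call two LCTRSs over the same signature *lockstep equivalent* if, for every $I$, their direct powers have the same conversion relation. By Lemmas 3.3 and 4.2, this holds whenever every rule of either system, read as a constrained equation, is convertible to a trivial equation in the other.

Starting from a finite compatible $\mathcal R_0$, *most general completion* proceeds as follows. Given $\mathcal R_n$, normalize all critical pairs by most general steps. If all results are trivial, stop with success. Otherwise obtain $\mathcal R_{n+1}$ by adding each non-trivial result $a\approx b\ [\varphi]$ as a compatible rule $a\to b\ [\varphi]$ or $b\to a\ [\varphi]$. If neither is a compatible rule, stop with failure.

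**Theorem 7.1 (Completion).** *On success, the final system satisfies the criterion and is lockstep equivalent to $\mathcal R_0$. Conversely, if some finite compatible $\mathcal R$ has these two properties, then every run that does not fail succeeds.*

*Proof.* By Lemmas 3.3 and 4.2, every bundle of an added equation is a reduct of a bundle of a critical pair. The sides of the latter are reducts of a common term. So all $\mathcal R_n$ are lockstep equivalent to $\mathcal R_0$, and the first claim follows.

Suppose that $\mathcal R$ exists and that a run is infinite. Put $\mathcal R_\infty=\bigcup_n\mathcal R_n$. Each of its critical pairs is joinable, because the normal form computed for it was trivial or was added as a rule. By Lemma 4.5 and Newman's lemma, $\mathcal R_\infty^I$ and $\mathcal R^I$ are terminating and confluent for all $I$. They have the same conversions.

Every $\mathcal R^I$-reducible term $U$ is $\mathcal R_\infty^I$-reducible. Otherwise $U\to V$ in $\mathcal R^I$ would give $V\to^*U$ in $\mathcal R_\infty^I$, and hence $U_i>V_i\ge U_i$.

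Let $\rho\colon\ell\to r\ [\pi]$ be a rule of $\mathcal R$ with a satisfiable guard, and apply this observation to the generic bundle of $\ell\ [\pi]$. We obtain one label $\lambda_\rho$ of $\mathcal R_\infty$ that applies to all instances of $\ell\ [\pi]$, and therefore to all $\rho$-redexes. Choose $m$ so that $\mathcal R_m$ contains the rules of these finitely many labels.

By Lemma 4.2, for every $J$, each normal form of $\mathcal R_m^J$ is a normal form of $\mathcal R^J$. Two $\mathcal R_m^J$-normal forms of one term are thus convertible $\mathcal R^J$-normal forms, so they are equal. Hence every $\mathcal R_m^J$ is confluent. By Theorem 5.2, the run succeeds at $\mathcal R_m$, a contradiction. ∎

## 8 Undecidability for Single Pairs and for Case Splitting

Theorem 5.2 assumes termination, concerns all critical pairs together, and allows no case splitting. We show that each of these restrictions is needed.

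**Example 8.1 (Termination).** Consider the rule $\mathsf f(x)\to\mathsf f(y)\ [x=x\land y=y]$ over the integers. Its critical pair has the sides $\mathsf f(y)$ and $\mathsf f(y')$, and is joined by rewriting $\mathsf f(y)$ to $\mathsf f(y')$. Every most general reduct is equivalent to the pair itself, and so is not trivial.

For the other two restrictions we use the following notion. It includes the splitting of a critical pair by a constraint and its negation [15].

**Definition 8.2 ($k$-Joinability).** A *cover* of an equation $E$ is a finite set of equations whose instance sets have the union $\mathrm{Inst}(E)$. We call $E$ *$k$-joinable* if it has a cover by at most $k$ joinable equations.

**Theorem 8.3 (Undecidability).** *From a deterministic two-counter machine $C$, one can compute a finite, terminating, confluent, left-linear LCTRS $\mathcal R_C$ over linear integer arithmetic and a critical pair $E_1$ of it such that:*

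1. *If $C$ halts, then $E_1$ is joinable and all critical pairs are 2-joinable.*
2. *If $C$ does not halt, then $E_1$ is not $k$-joinable for any $k$.*
3. *In either case, $E_1$ has no cover by equations joinable by most general steps.*

*Hence, for such systems, joinability of a given critical pair is undecidable. So is $k$-joinability of all critical pairs, for each fixed $k\ge2$.*

*Proof.* Represent configurations by triples $\vec c$ of integers. There are linear constraints $\mathit{Next}(\vec c,\vec c\,')$ and $\mathit{Halt}(\vec c)$ for the transitions and the halting configurations, in which all displayed variables occur. The relation $\mathit{Next}$ is functional, $\mathit{Halt}$ is satisfiable, and halting configurations have no successor. We may assume that the initial configuration $\vec c_0$ is not halting.

The term symbols $\mathsf f,\mathsf{run},\mathsf h,\mathsf b$ take integer arguments and have a fresh result sort. Apart from calculation, the rules are:

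$$\begin{array}{lll}
(\rho_1)&\mathsf f(n)\to\mathsf b&[n=0]\\
(\rho_2)&\mathsf f(n)\to\mathsf{run}(m,e,\vec c_0)&[n>0\land m=n-1\land e\ge0]\\
(\rho_3)&\mathsf{run}(m,e,\vec c)\to\mathsf{run}(m,e',\vec c\,')&[m\ge0\land e>0\land e'=e-1\land\mathit{Next}(\vec c,\vec c\,')]\\
(\rho_4)&\mathsf{run}(m,e,\vec c)\to\mathsf f(m)&[m\ge0\land e\ge0\land\vec c=\vec c]\\
(\rho_5)&\mathsf{run}(m,e,\vec c)\to\mathsf b&[m\ge0\land e\ge0\land\mathit{Halt}(\vec c)]\\
(\rho_6)&\mathsf h(n)\to\mathsf f(n)&[n>0]\\
(\rho_7)&\mathsf h(n)\to\mathsf b&[n>0]
\end{array}$$

Thus $\rho_2$ guesses a number $e$ of machine steps to simulate.

*Termination and confluence.* Arguments terminate with unique normal forms under calculation. The displayed rules apply only at the root, and only when all arguments are values. Assign the pairs $(n,0)$, $(n,1)$ and $(m,e+1)$ to $\mathsf f(n)$, $\mathsf h(n)$ and $\mathsf{run}(m,e,\vec c)$. Each root step produces $\mathsf b$ or lowers this pair lexicographically in $\mathbb N^2$. So $\mathcal R_C$ terminates. The result of a root step is $\mathsf b$ or is again reducible at the root. So normal forms are unique, and $\mathcal R_C$ is confluent.

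*Critical pairs.* We list them up to symmetry. The guards of $\rho_1$ and $\rho_2$ exclude each other, as do those of $\rho_3$ and $\rho_5$. The overlap of $\rho_3$ with itself is trivial. The overlap of $\rho_2$ with itself and that of $\rho_3$ with $\rho_4$ are joined by $\rho_4$. The remaining non-trivial pairs come from $\rho_4,\rho_5$ and from $\rho_6,\rho_7$. Up to equivalence they are

$$E_0=\mathsf f(n)\approx\mathsf b\ [n\ge0]\qquad\text{and}\qquad E_1=\mathsf f(n)\approx\mathsf b\ [n>0].$$

*Claim 1.* Suppose that $C$ halts after $T$ steps. Choosing $e=T$, every $\mathsf f(n)$ with $n>0$ rewrites to $\mathsf b$ along $\rho_2\rho_3^T\rho_5$. By Corollary 3.6, $E_1$ is joinable. The pair $E_0$ is covered by $E_1$ and $\mathsf f(0)\approx\mathsf b$.

*Claim 2.* Suppose that $C$ does not halt. Then $\rho_5$ is never used in a reduction from $\mathsf f(n)$. The first argument drops by at most one per step, so reaching $\mathsf b$ takes more than $n$ steps. Each word of labels therefore joins only finitely many instances of $E_1$. By Corollary 3.6, no cover of $E_1$ consists of joinable equations.

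*Claim 3.* Suppose that a member of a cover is joined by most general steps, and let $\mathsf f(n)\approx\mathsf b$ be one of its instances. A most general step keeps every reduct of every instance. So there is a thread from this instance that chooses $e=0$ at each use of $\rho_2$. Neither $\rho_3$ nor $\rho_5$ applies on this thread, and it ends in $\mathsf b\approx\mathsf b$. Its length therefore exceeds $n$. Thus each such member has only finitely many instances, whereas $E_1$ has infinitely many.

The final statements follow from the undecidability of halting for two-counter machines [11]. ∎

For a halting machine, one split thus lets the original relation prove confluence of $\mathcal R_C$. Most general rewriting cannot join the critical pairs after any finite splitting of them.

## 9 Related Work

Most general rewriting is due to Takahata et al. [18]. Our treatment of values and repeated variables in left-hand sides follows the idea of matching under the constraint, which [18] describes for values in the tool Crisys. For left-linear, left-value-free rules, a satisfiable $S\cdot\lambda$ is the partial reduct of Aoto, Nishida and Schöpf [2], who characterize partial and most general steps by their instances. Theorem 3.5 concerns whole sequences of the original relation. Its second condition is the Egli–Milner lifting of $\to_w$, familiar from the semantics of nondeterminism.

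Nishida, Nishie and Kojima [13] observe that most general steps lose power in rewriting induction, and recover it by quantifying extra variables existentially. The formula in Corollary 3.6 uses the same idea. Theorem 5.2 shows that the Knuth–Bendix criterion for finite terminating systems needs no such device.

Soundness of the criterion is due to Winkler and Middeldorp [19] and Schöpf and Middeldorp [14]. The latter remark that undecidability of triviality makes the criterion undecidable. Theorem 5.5 gives the exact condition on the theory. For a singleton $I$, the system $\mathcal R^I$ is the translation of Schöpf, Mitterwallner and Middeldorp [16], and Lemma 4.5 adapts their analysis of its critical pairs. Their undecidability theorem relates to Theorem 5.5 much as undecidability of ground confluence [7] relates to the classical Knuth–Bendix theorem. Their proof also uses an extra variable to guess the input of a terminating computation, as our rule $\rho_2$ does.

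The closest positive result we know is the decidable confluence test for terminating Constraint Handling Rules [1], where guards are also checked by entailment. There a step leaves new local variables as general as the rule permits, so the transition relation corresponds to most general rewriting. The freedom to restrict such variables, which Theorem 5.2 eliminates, does not arise. Convexity is well known from the combination of decision procedures [12] and as the independence of negative constraints [10].

## 10 Conclusion

For finite terminating LCTRSs, most general rewriting is as strong as the original relation in the Knuth–Bendix criterion. The criterion characterizes confluence of constrained rewriting, and it is decidable whenever equivalence of constrained terms is. The two relations separate without termination, for single pairs, and under case splitting.

Two questions remain open. The first is whether Theorem 7.1 has an unfailing version. The second is for which natural classes of systems with nondeterministic extra variables most general rewriting stays complete under splitting.

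## A Omitted Proof

*Proof of Lemma 2.1.* We have $\mathrm{Inst}(T\delta)=\mathrm{Inst}(T)\delta$, and renaming a term does not change its set of substitution instances. This gives the "if" direction.

Assume $S\sim'T$, and let $u\in\mathrm{Inst}(S)$. There are $v\in\mathrm{Inst}(T)$, $u'\in\mathrm{Inst}(S)$ and substitutions $\theta,\theta'$ with $u=v\theta$ and $v=u'\theta'$. Since $u$ and $u'$ are alike and $u=u'\theta'\theta$, we have $x\theta'\theta=x$ for every variable $x$ of $u'$. So $\theta'$ maps $\mathrm{Var}(u')$ bijectively onto $\mathrm{Var}(v)$, and $\theta$ inverts it there. Hence $u=v\delta$ for a renaming $\delta$.

On $\mathrm{Var}(v)$, this renaming is determined by which variables stand at which positions in $u$ and $v$. That information is the same for all instances of $S$ and of $T$. So one $\delta$ serves for all $u$, and $\mathrm{Inst}(S)\subseteq\mathrm{Inst}(T)\delta$. The symmetric argument yields the inverse correspondence of variables, and with it the opposite inclusion. ∎
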